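# Linear Fronts Are Nearly the Hardest Convex Pareto Fronts: The Worst-Case Speed of Hypervolume Convergence for Any Number of Objectives

Claude

*Autonomous unpublished manuscript*

**Abstract.** A finite approximation of a Pareto front is commonly judged by the fraction of the hypervolume of the front that it covers. We determine how many points are needed to cover a fraction $c$, in the worst case over all convex problems with $m$ objectives and all reference points. For $e^{-m/2}\le c<1$, the answer is
$$\Big(\frac{m}{\ln(1/c)}\Big)^{m-1}$$
up to absolute constant factors, which depend neither on $m$ nor on $c$. For $e^{-m}\le c<e^{-m/2}$, the formula is correct up to a factor $O(\sqrt m)$. The upper bound is achieved by greedy hypervolume maximization, as in the HV-ISOOMOO algorithms that Marescaux and Auger analyzed for two objectives. It requires no smoothness, and finding only a fraction $\theta$ of the best improvement at each step costs a factor $1/\theta$. The lower bound holds for every point set on the linear front whose dominated region is a simplex. We also prove that this front is asymptotically the exact worst case: the largest normalized optimality gap of optimal $n$-point sets over all convex fronts, divided by its value on this front, tends to $1$ as $m+n\to\infty$.

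**Key words.** multiobjective optimization, convergence, hypervolume, Pareto front, Brunn–Minkowski inequality

**AMS subject classifications.** 90C29, 52A27, 52A40

## 1. Introduction

A problem with $m$ conflicting objectives typically has a continuum of best compromises, its Pareto front, of which an algorithm returns only finitely many. Anytime algorithms keep adding points, and their progress is usually measured with the hypervolume indicator. It is therefore natural to ask how many points are needed to reach a given quality, how this number grows with $m$, and which fronts are the most demanding.

For two objectives, much is known. Optimal point sets on linear fronts are explicit [2], and the hypervolume cannot in general converge faster than $1/n$ with $n$ points [10]. Marescaux and Auger [9] introduced the HV-ISOOMOO algorithms, which repeatedly add a point of largest hypervolume improvement. They proved that these algorithms converge in $O(1/n)$ on every convex biobjective front when each step is solved exactly. After normalization, their bound depends neither on the front nor on the reference point, and it is attained on linear fronts. Their proof splits the uncovered region into disjoint gap regions, a decomposition which is specific to the plane.

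Less is known for $m\ge3$, where optimal sets are already difficult to describe [1]. Zhang [14] proved a gap of $O(n^{-1/(m+1)})$ for random scalarizations on general fronts, with constants depending on $m$ and on bounds on the objectives. He also gave an example where every set has a gap of $\Omega(n^{-1/(m-1)})$. Covering numbers of linear fronts have been related to coverings by simplices [13]. However, even the correct exponent says little about the cost of many objectives. Any constant factor lost in the gap is raised to the power $m-1$ in the number of points.

In this paper, we determine that number up to an absolute constant. Let
$$N_m(c):=\Big(\frac{m}{\ln(1/c)}\Big)^{m-1}. \tag{1.1}$$
On every convex problem and for every $c\in[e^{-m},1)$, greedy maximization covers a fraction $c$ of the hypervolume with $\lceil 4N_m(c)\rceil$ points (Theorem 4.1). On the linear front whose dominated region is a simplex, every set needs at least $N_m(c)/C$ points if $c\ge e^{-m/2}$, and at least $N_m(c)/(C\sqrt m)$ points in general. Here $C$ is an absolute constant (Theorem 4.2). Hence, for $n\ge2^{m-1}$, $O(n)$ greedy points on any convex front cover as large a fraction as the best $n$ points on this linear front. For optimal sets, we prove that this front is exactly the worst when $m=2$, and the worst up to a factor $1+o(1)$ in the gap as $m+n\to\infty$ (Theorem 4.4). It thus plays, approximately, the role that ellipsoids play in Macbeath's theorem on inscribed polytopes [8].

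The main new tool is Proposition 3.2, which replaces the gap regions of [9]. For each $a\in(0,1)$, it provides a part of the dominated region of relative volume at least $e^{-ma}$, and a random point which dominates each point of this part with probability at least $a^{m-1}$. We then compare the greedy step with this random point. Comparisons of this kind are classical in submodular maximization [11] and in greedy quantization [7].

Section 2 describes the setting. Section 3 bounds the best hypervolume improvement from below and the hypervolume on the linear front from above. Section 4 derives the convergence results. Two longer arguments are given in the appendices.

**Notations and conventions.** Throughout, $m\ge2$ and $k:=m-1$. Inequalities between vectors and the positive part $x_+$ are taken coordinatewise. We write $e_i$ for the unit vectors, $\mathbf 1$ for $(1,\dots,1)$, $[0,z]$ for the box $\prod_i[0,z_i]$, and $|A|$ for the Lebesgue measure of $A$. The letter $C$ denotes absolute constants, whose value may change from one occurrence to the next.

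## 2. Background, algorithms and assumptions

We first express the hypervolume in convenient coordinates. We then define the algorithms and the class of problems under study.

### 2.1. Multiobjective problems and the normalized hypervolume

Consider the minimization of $F:\Omega\to\mathbb R^m$ with a reference point $r$. We represent an objective vector $u$ by its improvement $r-u$. The region between the Pareto front and the reference point becomes
$$K:=\{x\ge0:\ x\le r-F(X)\text{ for some }X\in\Omega\}.$$
The hypervolume of the front is $|K|$. The hypervolume of a finite set $S\subset K$ is $|D(S)|$, where $D(S):=\bigcup_{z\in S}[0,z]$. Every point of $K$ lies below the improvement of a feasible vector. It therefore makes no difference whether the hypervolume is maximized over $K$ or over feasible vectors.

The *normalized hypervolume* of $S$ is $c_K(S):=|D(S)|/|K|$, and its *normalized optimality gap* is $1-c_K(S)$. The best values achievable with $n$ points are
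$$c_n^*(K):=\max\{c_K(S):S\subset K,\ \#S\le n\},\qquad g_n^*(K):=1-c_n^*(K).$$
They do not change when the objectives are rescaled.

### 2.2. HV-ISOOMOO and greedy set sequences

At each meta-iteration, an HV-ISOOMOO algorithm [9] runs a singleobjective optimizer to maximize the hypervolume improvement
$$\mathrm{HVI}(z,S):=\big|[0,z]\setminus D(S)\big|,$$
and adds the result to the current set $S$. We allow this optimizer to be imperfect.

**Definition 2.1.** Let $\theta\in(0,1]$. A sequence $(S_n)_{n\ge0}$ of subsets of $K$ is a *$\theta$-greedy set sequence* if $S_0=\emptyset$ and $S_{n+1}=S_n\cup\{z_{n+1}\}$, where
$$\mathrm{HVI}(z_{n+1},S_n)\ge\theta\max_{z\in K}\mathrm{HVI}(z,S_n).$$

The case $\theta=1$ is the perfect singleobjective optimization of [9]. As in that paper, $n$ counts points, and the cost of each singleobjective run is not included.

### 2.3. Assumption on the Pareto front

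**Assumption 2.2.** The set $K$ is a *convex corner*: a compact convex subset of $\mathbb R^m_+$ of positive volume which contains $[0,z]$ whenever it contains $z$.

This holds when $\Omega$ is compact and convex, the objectives are continuous and convex, and some feasible vector is strictly better than $r$ in every objective. It also holds for the convex biobjective fronts of [9] whenever their hypervolume is positive. Some assumption is needed for a bound independent of the front. Indeed, $n$ points cover at most a fraction $n/(1+\ln(1/\delta))$ of the region $\{x\in[0,1]^2:x_1x_2\le\delta\}$.

By *the linear front* we mean the case where $K$ is the simplex
$$\Delta:=\{x\ge0:\ x_1+\dots+x_m\le1\}.$$
For $m=2$, this is, up to rescaling, an affine front with a reference point dominating the nadir point.

We use the Brunn–Minkowski inequality in the following form [12]. Let $(A_\lambda)$ be nonempty compact convex subsets of $\mathbb R^d$, indexed by an interval, such that $(1-u)A_\lambda+uA_{\lambda'}\subset A_{(1-u)\lambda+u\lambda'}$ for all $u\in[0,1]$. Then $\lambda\mapsto|A_\lambda|^{1/d}$ is concave.

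## 3. Preliminary results

The first two subsections show that a good next point exists on every convex front. The third one shows that the linear front allows essentially nothing better.

### 3.1. Domination by a random point of the front

On the linear front, a uniformly distributed point dominates $x$ with probability $(1-\sum_ix_i)^{k}$. Every convex front carries a distribution which does at least as well.

**Lemma 3.1.** *For every convex corner $L$, there is a random vector $Z\in L$ such that*
$$\mathbb P(Z\ge x)\ge a^{k}\qquad\text{for all }a\in(0,1)\text{ and }x\in(1-a)L.$$

*Proof.* For $y\ge 0$, let $\|y\|:=\inf\{\lambda>0:y\in\lambda L\}$. Take $Y$ uniform on $L$ and $Z:=Y/\|Y\|$. Fix $a$ and $x$, and define for $\lambda\ge1-a$
$$A_\lambda:=\{z\in\lambda L:z\ge x\},\qquad w(\lambda):=(|A_\lambda|/|L|)^{1/m}.$$
The function $w$ is concave by the Brunn–Minkowski inequality. By convexity, $A_\lambda$ contains $x+(\lambda-1+a)L$, so that $w(\lambda)\ge\lambda-1+a$. Taking $\lambda=1$ gives $w(1)\ge a$. Letting $\lambda\to\infty$ and using concavity shows that the right derivative satisfies $w'_+(1)\ge1$.

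Integration in polar coordinates with respect to $\|\cdot\|$ gives
$$w(\lambda)^m=m\int_0^\lambda\rho^{k}\,\mathbb P(\rho Z\ge x)\,d\rho .$$
The integrand is right-continuous in $\rho$. Taking right derivatives at $\lambda=1$, we obtain $\mathbb P(Z\ge x)=w(1)^kw'_+(1)\ge a^k$. ∎

### 3.2. Lower bound on the best hypervolume improvement for convex fronts

Applied to $K$ itself, Lemma 3.1 concerns a fraction $(1-a)^m$ of the volume. For fixed $a$, this is exponentially smaller than the fraction $e^{-ma}$ that we need. We recover the loss by drawing the random point only from the part of $K$ above a well-chosen vector $b$.

**Proposition 3.2.** *For every convex corner $K$ and every $a\in(0,1)$, there are a compact set $E\subset K$ and a random vector $Z\in K$ such that*
$$|E|\ge e^{-ma}|K|\qquad\text{and}\qquad\mathbb P(Z\ge x)\ge a^k\quad\text{for all }x\in E.$$

*Proof.* We choose positive numbers $b_1,\dots,b_m$ one after the other. Set
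$$\varphi_i(u):=b_i+\frac{(u-b_i)_+}{1-a},\qquad K_i:=\{x\ge0:(\varphi_1(x_1),\dots,\varphi_i(x_i),x_{i+1},\dots,x_m)\in K\},$$
with $K_0=K$. Each $\varphi_i$ is convex and nondecreasing, and $\varphi_i(u)\ge u$. Hence $K_i\subset K_{i-1}$, and $K_i$ is a convex corner as soon as its volume is positive.

*Choice of $b_i$.* Assume that $K_{i-1}$ is a convex corner. Let $f(u)$ be the $k$-dimensional volume of its section $\{x_i=u\}$, and let $V(u):=\int_u^\infty f$. Choose $b_i$ such that $V(b_i)=e^{-a}V(0)$.

The function $f$ is nonincreasing, and it is log-concave by the Brunn–Minkowski inequality. Therefore
$$\frac{V(u)}{f(u)}=\int_0^\infty\frac{f(u+v)}{f(u)}\,dv$$
is nonincreasing on $[0,b_i]$. This is the well-known monotonicity of the hazard rate of a log-concave density [4]. It gives
$$a=\int_0^{b_i}\frac{f(u)}{V(u)}\,du\le\frac{b_if(b_i)}{V(b_i)}.$$
Consequently,
$$|K_i|=\int_0^\infty f(\varphi_i(u))\,du=b_if(b_i)+(1-a)V(b_i)\ge V(b_i)=e^{-a}|K_{i-1}|.$$
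By induction, $E:=K_m$ has volume at least $e^{-ma}|K|$.

*The part of $K$ above $b$.* Let $\beta_i:=(b_1,\dots,b_i,0,\dots,0)$ and $b:=\beta_m$. We claim that, for each $i$, some point of $K$ exceeds $\beta_i$ strictly in every coordinate. This is clear for $i=0$. Assume that $y\in K$ is such a point for $\beta_{i-1}$. Since $V(b_i)>0$, the set $K_{i-1}$ contains $b'e_i$ for some $b'>b_i$, which means that $\beta_{i-1}+b'e_i\in K$. A convex combination of this point and $y$, with a small positive weight on $y$, proves the claim for $i$.

It follows that $L:=\{z\ge0:b+z\in K\}$ has positive volume, and so it is a convex corner. Let $Z'$ be given by Lemma 3.1 for $L$, and set $Z:=b+Z'\in K$. If $x\in E$, then $(x-b)_+\in(1-a)L$ by the definition of $K_m$. Hence
$$\mathbb P(Z\ge x)=\mathbb P\big(Z'\ge(x-b)_+\big)\ge a^k .\qquad∎$$

**Corollary 3.3.** *For every convex corner $K$, every finite set $S\subset K$ and every $a\in(0,1)$,*
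$$\max_{z\in K}\frac{\mathrm{HVI}(z,S)}{|K|}\ \ge\ a^k\big(e^{-ma}-c_K(S)\big). \tag{3.1}$$

*Proof.* With $E$ and $Z$ as in Proposition 3.2,
$$\mathbb E\,\mathrm{HVI}(Z,S)\ge\int_{E\setminus D(S)}\mathbb P(Z\ge x)\,dx\ge a^k\big(|E|-|D(S)|\big).\qquad∎$$

### 3.3. Upper bounds on the normalized hypervolume for the linear front

Both bounds below rest on one observation: for any measurable set $E$,
$$|D(S)|\le|E|+\sum_{p\in S}\big|[0,p]\setminus E\big|. \tag{3.2}$$
We first take for $E$ a smaller simplex.

**Lemma 3.4.** *Let $n\ge1$ and $a:=n^{-1/k}$. Then $c_n^*(\Delta)\le(1+a)^{-k}$.*

*Proof.* Let $s:=a/(1+a)$ and $E:=(1-s)\Delta$. If $p\in\Delta$ and $x\in[0,p]\setminus E$, then $p-x\in s\Delta$. By (3.2) and $na^m=a$,
$$c_n^*(\Delta)\le(1-s)^m+ns^m=\frac{1+a}{(1+a)^m}.\qquad∎$$

This bound is precise enough for our purpose when $a\le1/m$. For larger $a$, we give $E$ the shape found in Proposition 3.2.

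**Proposition 3.5.** *There is an absolute constant $C_0$ such that, for all $m\ge2$ and $n\ge1$, with $a:=n^{-1/k}$,*
$$c_n^*(\Delta)\le e^{-ma}\,\min\Big\{1+\frac{C_0\,a}{(1-a)^{3/2}},\ 2e\sqrt m\Big\}. \tag{3.3}$$
*For $n=1$, the first term of the minimum is read as $+\infty$.*

*Proof.* Let $\gamma_m:=m!\,e^m/m^m$. Stirling's bounds give $\gamma_m\le e\sqrt m$ and $\gamma_m\le\sqrt{2\pi m}\,e^{1/(12m)}$. For $n=1$, the claim follows from $c_1^*(\Delta)=m!/m^m=\gamma_me^{-m}$.

Let $n\ge2$ and $t:=1-a>0$. We work in $m\Delta$, whose volume is $e^m/\gamma_m$. Raising the points if necessary, we assume that each $p\in S$ satisfies $\sum_ip_i=m$. Points with a zero coordinate can be discarded. Define
$$E:=\Big\{x\ge0:\ \sum_i(x_i-a)_+\le mt^2\Big\}.$$

*Volume of $E$.* Splitting $E$ according to the number $j$ of coordinates below $a$, we get
$$|E|=\sum_{j=0}^m\binom mja^j\frac{(mt^2)^{m-j}}{(m-j)!}=e^{mt}P,\qquad P:=\mathbb P(B+Y=m),$$
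where $B$ is binomial with parameters $(m,a)$ and $Y$ is an independent Poisson variable of mean $mt$.

*Volume of a box outside $E$.* We use an exponential change of measure, as in sharp large deviation estimates [3]. Let
$$M_i:=\int_0^{p_i}e^{(u-a)_+/a}\,du .$$
Then $M_i=p_i$ if $p_i\le a$, and $M_i=ae^{p_i/a-1}$ otherwise. In both cases $M_i\le ae^{p_i/a-1}$, so that $\prod_iM_i\le a^me^{mt/a}$.

Let $X_1,\dots,X_m$ be independent, with densities $e^{(u-a)_+/a}/M_i$ on $[0,p_i]$. Put $\Xi:=\sum_i(X_i-a)_+/a$ and $T:=mt^2/a$. Since $mt/a-T=mt$,
$$\big|[0,p]\setminus E\big|=\Big(\prod_iM_i\Big)\,\mathbb E\big[e^{-\Xi};\,\Xi>T\big]\le a^me^{mt}q(p),\qquad q(p):=\mathbb E\big[e^{-(\Xi-T)};\,\Xi>T\big].$$
Together with (3.2) and $na^m=a$, this yields
$$c_n^*(\Delta)\le e^{-ma}\,\gamma_m\Big(P+a\sup_pq(p)\Big). \tag{3.4}$$
As $P$ and $q(p)$ are at most $1$, the second bound in (3.3) follows.

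*The first bound.* If $a<1/m$, Lemma 3.4 suffices:
$$c_n^*(\Delta)\le e^{-ka+ka^2/2}\le e^{-ma+3a/2}\le e^{-ma}(1+3a).$$
Assume now that $a\ge1/m$, and let $\ell_i:=(p_i-a)_+/a$. For $0\le u\le\ell_i$, we have $\mathbb P((X_i-a)_+/a\le u)=e^{u-\ell_i}$. Thus $(X_i-a)_+/a$ has the law of $\ell_i-\min(W_i,\ell_i)$, where $W_i$ is a standard exponential variable. It follows that $\Xi-T$ has the law of $\tau-\sum_i\min(W_i,\ell_i)$, with
$$\tau:=\sum_i\ell_i-T\ge\frac{mt}a-T=mt .$$
Lemma A.2 then gives $q(p)\le C(mt^3)^{-1/2}$, and hence $\gamma_m\,a\,q(p)\le Cat^{-3/2}$.

For the other term, we use Lemma A.1 and the inequalities $1/m\le a$ and $t^{-1/2}\le1+at^{-1/2}$:
$$\gamma_mP\le e^{1/(12m)}\,t^{-1/2}\Big(1+\frac C{mt}\Big)\le(1+a)\big(1+at^{-1/2}\big)\Big(1+\frac{Ca}t\Big)\le1+Cat^{-3/2}.$$
Inserting both estimates in (3.4) completes the proof. ∎

## 4. Convergence of HV-ISOOMOO and the worst convex front

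We first turn Corollary 3.3 into a speed of convergence. We then compare this speed with what any method can achieve on the linear front. Finally, we study the worst case for optimal sets when $m$ or $n$ is large.

### 4.1. Guaranteed speed of convergence

The idea is to write the normalized hypervolume as $e^{-ms_n}$ and to apply (3.1) with $a$ slightly below $s_n$. The quantity $s_n^{-k}$ then grows at each step by an amount which is bounded below independently of $m$.

**Theorem 4.1.** *Let $K\subset\mathbb R^m$ be a convex corner. Every $\theta$-greedy set sequence satisfies*
$$c_K(S_n)\ \ge\ \exp\Big(-m\Big(\frac4{\theta n}\Big)^{1/(m-1)}\Big)\qquad\text{for all }n\ge2/\theta. \tag{4.1}$$
*In particular, for $c\in[e^{-m},1)$, we have $c_K(S_n)\ge c$ as soon as $n\ge4N_m(c)/\theta$.*

*Proof.* Write $c_n:=c_K(S_n)$. This sequence is nondecreasing, and by (3.1),
$$c_{n+1}\ge c_n+\theta a^k(e^{-ma}-c_n)\qquad\text{for all }a\in(0,1). \tag{4.2}$$
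Take first $a=k/m$, for which $a^k\ge1/e$ and $e^{-ma}=e^{1-m}$. As long as $c_n\le e^{-m}$, each step adds at least $\theta(1-1/e)e^{-m}\ge\theta e^{-m}/2$. Hence $c_{n_0}\ge e^{-m}$ for $n_0:=\lceil2/\theta\rceil\le3/\theta$.

For $n\ge n_0$, write $c_n=e^{-ms_n}$ with $s_n\in[0,1]$. Once $s_n=0$, there is nothing left to prove. Otherwise, take $a=ks_n/m$ and $w:=\theta a^k\in(0,1)$. By (4.2) and the convexity of the exponential,
$$c_{n+1}\ge(1-w)e^{-ms_n}+we^{-ma}\ge e^{-m(s_n-w(s_n-a))}.$$
Since $s_n-a=s_n/m$, we obtain $s_{n+1}\le s_n(1-w/m)$. Therefore
$$s_{n+1}^{-k}\ge s_n^{-k}\Big(1+\frac{kw}m\Big)=s_n^{-k}+\theta\Big(1-\frac1m\Big)^m\ge s_n^{-k}+\frac\theta4 .$$
Summing gives $s_n^{-k}\ge1+\theta(n-n_0)/4\ge\theta n/4$, which is (4.1). The last statement follows because $N_m(c)\ge1$ for $c\ge e^{-m}$. ∎

For $m=2$ and $\theta=1$, this gives the order $1/n$ of [9], with a larger constant.

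### 4.2. Optimality of the speed of convergence

Let $n_m(c)$ be the smallest $n$ such that $c_n^*(K)\ge c$ for every convex corner $K\subset\mathbb R^m$. It is the number of points needed in the worst case by a method which knows both the front and the target $c$ in advance. A greedy sequence does not use $c$, and its sets are nested.

**Theorem 4.2.** *There is an absolute constant $C$ with the following property. Let $m\ge2$, $n\ge1$ and $c\in(0,1)$ satisfy $c_n^*(\Delta)\ge c$. Then*

1. *$N_m(c)\le C\sqrt m\;n$;*
2. *$N_m(c)\le Cn$ if $c\ge e^{-m/2}$ or $n\ge2^{m-1}$.*

*Consequently,*
$$\frac1C\Big(\frac m{\ln(1/c)}\Big)^{m-1}\le n_m(c)\le\Big\lceil4\Big(\frac m{\ln(1/c)}\Big)^{m-1}\Big\rceil\qquad\text{for }e^{-m/2}\le c<1. \tag{4.3}$$
*For $e^{-m}\le c<e^{-m/2}$, the same holds with $C\sqrt m$ in place of $C$.*

*Proof.* Let $a:=n^{-1/k}$ and $\alpha:=\ln(1/c)/m$, so that $N_m(c)/n=(a/\alpha)^k$.

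Lemma 3.4 gives $m\alpha\ge k\ln(1+a)\ge ka\ln2$. Hence $\alpha\ge a/3$ and $N_m(c)\le3^kn$. This proves both claims when $m$ is bounded. We may therefore assume that $m$ exceeds a sufficiently large absolute constant.

Write the minimum in (3.3) as $e^{\rho a}$. We bound $\rho$ in three ranges of $a$.

- If $a\le3/4$, then $\rho\le8C_0$.
- If $3/4<a\le1-1/\ln m$, then $\rho\le\frac43\ln\big(1+C_0(\ln m)^{3/2}\big)$.
- If $a>1-1/\ln m$, then $\rho\le(1+2/\ln m)\ln(2e\sqrt m)\le\frac12\ln m+5$.

As $m$ is large, $\rho\le\frac12\ln m+5$ in all three cases. In particular, $\rho\le m/2$ and $\rho^2\le m$.

By (3.3), we have $\alpha\ge a(1-\rho/m)$. Since $-\ln(1-u)\le u+u^2$ on $[0,1/2]$,
$$\frac{N_m(c)}n\le\Big(1-\frac\rho m\Big)^{-m}\le e^{\rho+1}.$$
This proves the first claim, and it proves the second one provided that $a\le3/4$. If $n\ge2^{m-1}$, then $a\le1/2$. If $c\ge e^{-m/2}$, then (3.3) gives $e^{-m/2}\le2e\sqrt m\,e^{-ma}$, which forces $a\le3/4$ for large $m$.

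The lower bounds on $n_m(c)$ follow by taking $K=\Delta$. The upper bound is Theorem 4.1 with $\theta=1$. ∎

For example, reaching a normalized gap $\varepsilon\le1/m$ takes $\Theta\big((m/\varepsilon)^{m-1}\big)$ points in the worst case, with absolute implied constants. The factor $\sqrt m$ in the first claim cannot be removed: one point covers the fraction $c=m!/m^m$ of $\Delta$, and for this value $N_m(c)\sim\sqrt{2\pi m}$.

We can now compare an arbitrary convex front directly with the linear one.

**Corollary 4.3.** *There is an absolute constant $C$ such that every $\theta$-greedy set sequence on every convex corner $K\subset\mathbb R^m$ satisfies*
$$c_K(S_N)\ge c_n^*(\Delta)$$
*whenever $n\ge2^{m-1}$ and $N\ge Cn/\theta$. For $1\le n<2^{m-1}$, the same holds whenever $N\ge C\sqrt m\,n/\theta$.*

*Proof.* The number $c:=c_n^*(\Delta)$ is at least $m!/m^m\ge e^{-m}$, and it is less than $1$ by Lemma 3.4. Bound $N_m(c)$ by Theorem 4.2 and apply Theorem 4.1. ∎

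### 4.3. Asymptotic extremality of the linear front

For optimal sets, the comparison of gaps becomes exact in the limit. Define
$$\Gamma(m,n):=\sup_K\frac{g_n^*(K)}{g_n^*(\Delta)}\ \ge1,$$
where the supremum is over all convex corners of $\mathbb R^m$. In particular, the front may depend on $n$.

**Theorem 4.4.** *We have $\Gamma(2,n)=1$ for all $n\ge1$, and $\Gamma(m,n)\to1$ as $m+n\to\infty$.*

*Proof.* *Two objectives.* Write $K=\{x:0\le x_1\le\bar u,\ 0\le x_2\le f(x_1)\}$, with $f$ concave and nonincreasing, and rescale so that $|K|=1$. The function $w(u):=\big(\int_u^{\bar u}f\big)^{1/2}$ is concave by the Brunn–Minkowski inequality, and $f=-2ww'$ on $(0,\bar u)$.

For $0\le j\le n$, define $u_j$ by $w(u_j)=1-j/(n+1)$. For $j\ge1$, concavity gives $-w'(u_j)(u_j-u_{j-1})\ge1/(n+1)$. The points $(u_j,f(u_j))$, $1\le j\le n$, therefore have hypervolume
$$\sum_{j=1}^n(u_j-u_{j-1})f(u_j)\ge\frac2{n+1}\sum_{j=1}^n\Big(1-\frac j{n+1}\Big)=\frac n{n+1}.$$
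By Lemma 3.4, this is at least $c_n^*(\Delta)$.

*Many objectives.* Let $a:=n^{-1/k}$. If $a\ge m^{-1/2}$, Lemma 3.4 gives $g_n^*(\Delta)\ge1-(1+m^{-1/2})^{-k}$, which tends to $1$ as $m\to\infty$.

If $a<m^{-1/2}$, then $n\ge2$. Theorem 4.1 and Lemma 3.4 give $g_n^*(K)\le1-e^{-u}$ and $g_n^*(\Delta)\ge1-e^{-v}$, with $u:=4^{1/k}ma$ and $v:=k\ln(1+a)\le u$. As $x\mapsto(1-e^{-x})/x$ is decreasing and $\ln(1+a)\ge a/(1+a)$,
$$\Gamma(m,n)\le\frac uv\le4^{1/k}\,\frac mk\,\big(1+m^{-1/2}\big).$$
Thus $\sup_n\Gamma(m,n)\to1$ as $m\to\infty$.

*Many points.* For each fixed $m$, Proposition B.2 shows that $\Gamma(m,n)\to1$ as $n\to\infty$. Together with the previous step, this proves the limit as $m+n\to\infty$. ∎

## 5. Conclusion

On convex problems with $m$ objectives, covering a fraction $c\in[e^{-m/2},1)$ of the hypervolume takes $\Theta\big((m/\ln(1/c))^{m-1}\big)$ points in the worst case, with absolute constants. HV-ISOOMOO algorithms attain this bound for all these targets simultaneously, provided that each singleobjective run finds a fixed fraction of the best improvement. In this range, being greedy and anytime thus costs only a constant factor in the worst-case number of points, however many objectives there are.

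Two questions remain open. We have not proved the exact inequality $c_n^*(K)\ge c_n^*(\Delta)$ for all $n$ when $m\ge3$. We also do not know whether the factor $\sqrt m$ in Corollary 4.3 is needed for $n<2^{m-1}$.

## Appendix A. Two local probability estimates

We prove here the two estimates used in Proposition 3.5. Throughout this appendix, $a\in(0,1)$ and $t=1-a$.

**Lemma A.1.** *Let $B$ be binomial with parameters $(m,a)$, and let $Y$ be an independent Poisson variable of mean $mt$. Then*
$$\mathbb P(B+Y=m)\le\frac1{\sqrt{2\pi mt}}\Big(1+\frac C{mt}\Big).$$

*Proof.* Let $v:=mt$. The characteristic function of $B+Y$ has modulus at most $e^{-v(1-\cos u)}$. By Fourier inversion,
$$\mathbb P(B+Y=m)\le\frac1{2\pi}\int_{-\pi}^\pi e^{-v(1-\cos u)}\,du .$$
On $|u|\le\pi/3$, substitute $w=2\sin(u/2)$. Then $1-\cos u=w^2/2$ and $du\le(1+w^2)\,dw$, so this range contributes at most $(2\pi v)^{-1/2}(1+1/v)$. The remaining range contributes at most $e^{-v/2}\le Cv^{-3/2}$. ∎

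The next proof uses the Berry–Esseen theorem [5, Section XVI.5]. Let $d_1,\dots,d_m$ be independent, and let their sum have variance $\sigma^2>0$. Then the distribution function of the sum differs from the normal one with the same mean and variance by at most $C\sigma^{-3}\sum_i\mathbb E|d_i-\mathbb Ed_i|^3$.

**Lemma A.2.** *Let $W_1,\dots,W_m$ be independent standard exponential variables, let $\ell_1,\dots,\ell_m\ge0$, and set $H:=\sum_i\min(W_i,\ell_i)$. For every $\tau\ge mt$,*
$$q:=\mathbb E\big[e^{-(\tau-H)};\,H<\tau\big]\le\frac C{\sqrt{mt^3}}.$$

*Proof.* Let $d_i:=\min(W_i,\ell_i)$ and $\mu_i:=\mathbb Ed_i=1-e^{-\ell_i}$.

Assume first that $\sum_i\mu_i\le mt/2$. We have
$$\mathbb Ee^{d_i/3}=1+\frac13\int_0^{\ell_i}e^{-2u/3}\,du\le1+\frac{\mu_i}2 .$$
Hence $q\le\mathbb Ee^{(H-\tau)/3}\le e^{-mt/12}\le C(mt)^{-1/2}$, which suffices since $t\le1$.

Assume now that $\sum_i\mu_i>mt/2$. The law of $d_i$ has an absolutely continuous part of mass $\mu_i$ and density at most $1$. Therefore $\operatorname{Var}d_i\ge\mu_i^3/12$, and Jensen's inequality gives $\sigma^2:=\operatorname{Var}H\ge mt^3/96$.

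Moreover, $\mathbb E|d_i-\mu_i|^3\le C\operatorname{Var}d_i$. For $\ell_i\le1$, this holds because $|d_i-\mu_i|\le1$. For $\ell_i>1$, the left side is at most $7$ and the variance is at least $(1-1/e)^3/12$.

By the Berry–Esseen theorem, $H$ falls in any given interval of length $1$ with probability at most $C/\sigma$. Thus
$$q\le\sum_{j\ge0}e^{-j}\,\mathbb P(j<\tau-H\le j+1)\le\frac C\sigma .\qquad∎$$

## Appendix B. The worst convex front for a fixed number of objectives and many points

In this appendix $m$ is fixed, and
$$\zeta:=\liminf_{n\to\infty}n^{1/k}g_n^*(\Delta).$$
Lemma 3.4 and Theorem 4.1 show that $0<\zeta<\infty$. We extract a periodic pattern from optimal sets on the linear front, and then copy it onto small pieces of an arbitrary convex front. This follows the usual strategy of asymptotic quantization theory [6]. The additional points are the uniformity in the front and the inequality (B.2).

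Call $\Lambda\subset\mathbb R^k$ *periodic* if it is a finite union of translates of a full-rank lattice. Let $\operatorname{dens}\Lambda$ be its number of points per unit volume. Given a nondegenerate simplex $\Sigma\subset\mathbb R^k$, call a pair $(y,\sigma)\in\mathbb R^k\times\mathbb R_+$ *empty* if $y+\sigma\Sigma$ does not meet $\Lambda$. Let $\bar e(\Lambda,\Sigma)$ be the mean, over $y$ in a period cell, of the measure of $\{\sigma:(y,\sigma)\text{ is empty}\}$.

**Lemma B.1.** *For every $\zeta'>\zeta$ and every nondegenerate simplex $\Sigma\subset\mathbb R^k$, there is a periodic set $\Lambda$ whose empty pairs have bounded $\sigma$ and such that*
$$\bar e(\Lambda,\Sigma)\,\big(|\Sigma|\operatorname{dens}\Lambda\big)^{1/k}\le\zeta'/m. \tag{B.1}$$
*The left side is unchanged when $\Lambda$ is dilated.*

*Proof.* The left side of (B.1) and the boundedness of $\sigma$ are preserved by dilations of $\Lambda$, by translations of $\Sigma$, and by invertible linear maps applied to both. We may thus assume that $\Sigma=\{y\ge0:\sum_iy_i\le1\}$.

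Take an optimal $N$-point set for $\Delta$, lying on the facet $\sum_ip_i=1$. Delete the last coordinate and dilate by $L:=N^{1/k}$ to obtain $\Lambda_0\subset L\Sigma$. The map
$$x\mapsto(y,\sigma):=L\Big(x_1,\dots,x_k,\ 1-\sum_{i=1}^m x_i\Big)$$
sends $\Delta$ onto the set of pairs with $y+\sigma\Sigma\subset L\Sigma$. The point $x$ is uncovered exactly when $y+\sigma\Sigma$ misses $\Lambda_0$. The set $\mathcal E$ of these pairs therefore has measure
$$|\mathcal E|=\frac{L^mg_N^*(\Delta)}{m!}=|L\Sigma|\,\frac{Lg_N^*(\Delta)}m .$$

Fix $h>0$, let $R:=kh$, and let $w$ be a positive integer multiple of $h$. Put $W:=[0,w+R]^k$ and $U:=\{v:v+W\subset L\Sigma\}$, so that $|U|/|L\Sigma|\to1$ as $N\to\infty$. For $v\in U$, define
$$\Lambda_v:=\Big(\big((\Lambda_0-v)\cap W\big)+w\mathbb Z^k\Big)\cup h\mathbb Z^k .$$
If $\sigma\ge R$, then $y+\sigma\Sigma$ contains a cube of side $h$, so the pair is not empty for $\Lambda_v$. If $y\in[0,w]^k$, $\sigma<R$ and $(y,\sigma)$ is empty for $\Lambda_v$, then $(y+v,\sigma)\in\mathcal E$. For $v$ uniform in $U$, we deduce
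$$\mathbb E\,\bar e(\Lambda_v,\Sigma)\le\frac{|\mathcal E|}{|U|},\qquad\mathbb E\operatorname{dens}\Lambda_v\le\frac N{|U|}\Big(1+\frac Rw\Big)^k+h^{-k}.$$
By Hölder's inequality with exponents $m/k$ and $m$, some $v$ satisfies $\bar e\,(\operatorname{dens}\Lambda_v)^{1/k}\le(\mathbb E\,\bar e)(\mathbb E\operatorname{dens}\Lambda_v)^{1/k}$.

Let $N\to\infty$ along a sequence realizing $\zeta$. The resulting bound on the left side of (B.1) tends to
$$\frac\zeta m\Big(\Big(1+\frac Rw\Big)^k+|\Sigma|h^{-k}\Big)^{1/k}.$$
This is less than $\zeta'/m$ if we choose $h$, and then $w$, large enough. ∎

**Proposition B.2.** *For fixed $m$, we have $\limsup_{n}n^{1/k}\sup_Kg_n^*(K)\le\zeta$, where $K$ ranges over the convex corners of $\mathbb R^m$. Consequently, $\Gamma(m,n)\to1$ as $n\to\infty$.*

*Proof.* Take a subsequence of integers $n$ and convex corners $K_n$ which realize the upper limit. Rescale the coordinates so that $\Delta\subset K_n\subset[0,1]^m$. By Blaschke's selection theorem [12], we may assume that $K_n$ converges in Hausdorff distance to a convex corner $K$. Then $|K_n|\to|K|$.

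*Step 1: normal vectors.* Let $\Pi:=\{\nu\ge0:\sum_i\nu_i=1\}$, and define
$$h(\nu):=\max_{z\in K}\nu\cdot z,\qquad d(x):=\min_{\nu\in\Pi}\big(h(\nu)-\nu\cdot x\big),\qquad\pi(x):=(x_1-x_m,\dots,x_k-x_m).$$
By separation, a point $x\ge0$ belongs to $K$ if and only if $d(x)\ge0$. We have $d(x+u\mathbf 1)=d(x)-u$. Hence $x\mapsto(\pi(x),d(x))$ is a volume-preserving bijection of $\mathbb R^m$, and the set of minimizers $\nu$ depends only on $y=\pi(x)$. Denote this set by $\mathcal N(y)$. Define $h_n$, $d_n$ and $\mathcal N_n$ in the same way for $K_n$.

The functions $h_n$ converge uniformly to $h$ on $\Pi$. Thus, if $y_n\to y$, every limit point of vectors chosen in $\mathcal N_n(y_n)$, or in $\mathcal N(y_n)$, lies in $\mathcal N(y)$. Each $\nu\in\mathcal N(y)$ gives the supergradient $-(\nu_1,\dots,\nu_k)$ of the concave function $y\mapsto d(y,0)$. Therefore $\mathcal N(y)$ consists of a single vector $\nu(y)$ for almost every $y$.

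*Step 2: an isoperimetric inequality.* For nonzero $\nu\ge0$, let
$$\omega(\nu):=\Big(k!\,\prod_i\nu_i\Big/\sum_i\nu_i\Big)^{1/m}.$$
If $\nu\in\Pi$ is positive, then $K$ lies in the simplex $\{x\ge0:\nu\cdot x\le h(\nu)\}$, of volume $h(\nu)^m/(m\,\omega(\nu)^m)$. Hence $\omega(\nu)\le h(\nu)(m|K|)^{-1/m}$. This also holds when a coordinate of $\nu$ vanishes.

The points $(y,0)+d(y,0)\mathbf 1$, for $y\in\pi(K)$, form a part of the boundary of $K$ with outer vector area element $\nu(y)\,dy$. The flux of the field $x\mapsto x$ is nonnegative on the whole boundary, and its total is $m|K|$ by the divergence theorem. Thus $\int_{\pi(K)}h(\nu(y))\,dy\le m|K|$, and
$$I:=\int_{\pi(K)}\omega(\nu(y))\,dy\le(m|K|)^{k/m}. \tag{B.2}$$

*Step 3: the point set.* Fix $\zeta'>\zeta$ and $\delta\in(0,1)$. Consider the closed cubes $Q$ of a grid of side $\delta$ which meet the $\delta$-neighborhood of $\pi(K)$. They cover $\pi(K_n)$ for large $n$. Let $Q^+$ be the concentric closed cube of side $3\delta$, and set
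$$\nu^Q_i:=\delta+\max\{\nu_i:\nu\in\mathcal N(y),\ y\in Q^+\},\qquad\omega_Q:=\omega(\nu^Q),\qquad I_\delta:=\sum_Q|Q|\,\omega_Q .$$
By Step 1, for large $n$ we have $\nu\le\nu^Q$ whenever $y\in Q^+$ and $\nu\in\mathcal N_n(y)$. By Step 1 and dominated convergence, $I_\delta\to I$ as $\delta\to0$.

The simplex $\Sigma_Q:=\pi\big(\operatorname{conv}\{e_1/\nu^Q_1,\dots,e_m/\nu^Q_m\}\big)$ contains the origin. Splitting it into $m$ simplices with apex at the origin gives $|\Sigma_Q|=\omega_Q^{-m}$.

Take the periodic set of Lemma B.1 for $\Sigma_Q$, and dilate it to a set $\Lambda_Q$ of density $(1-\delta)n\,\omega_Q/I_\delta$. The period cells have diameter $O(n^{-1/k})$, and all empty pairs satisfy $\sigma<R_n$ for some $R_n=O(n^{-1/k})$. By (B.1),
$$\bar e(\Lambda_Q,\Sigma_Q)\le\frac{\zeta'}m\,\omega_Q\Big(\frac{I_\delta}{(1-\delta)n}\Big)^{1/k}. \tag{B.3}$$

For each $Q$ and each $y'\in\Lambda_Q\cap(Q+R_n\Sigma_Q)$, form the point $(y',0)+d_n(y',0)\mathbf 1$. Let $S$ consist of those of these points which are nonnegative. Then $S\subset K_n$ and $\#S\le(1-\delta+o(1))n$, which is at most $n$ for large $n$.

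*Step 4: the uncovered volume.* Let $x\in K_n$ with $y:=\pi(x)\in Q$, and let $\sigma:=\min(d_n(x),R_n)$. Suppose that $y+\sigma\Sigma_Q$ contains a point $y'\in\Lambda_Q$. Then $y'=\pi(x+v)$ for some $v\ge0$ with $\nu^Q\cdot v=\sigma$. For large $n$ we have $y'\in Q^+$, and any $\nu\in\mathcal N_n(y')$ gives
$$d_n(x+v)=h_n(\nu)-\nu\cdot x-\nu\cdot v\ge d_n(x)-\nu^Q\cdot v\ge0 .$$
The point formed from $y'$ is $x+v+d_n(x+v)\mathbf 1\ge x$. It belongs to $S$, and so $x\in D(S)$.

Therefore, if $x\notin D(S)$, the pair $(y,\sigma)$ is empty. This forces $\sigma<R_n$, so that $(\pi(x),d_n(x))$ is itself an empty pair. Using the volume preservation of Step 1, periodicity and (B.3), we obtain
$$|K_n\setminus D(S)|\le(1+o(1))\sum_Q|Q|\,\bar e(\Lambda_Q,\Sigma_Q)\le(1+o(1))\,\frac{\zeta'}m\,\frac{I_\delta^{m/k}}{((1-\delta)n)^{1/k}} .$$
Multiply by $n^{1/k}/|K_n|$ and let $n\to\infty$. Then let $\delta\to0$ and $\zeta'\to\zeta$. By (B.2),
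$$\limsup_n\,n^{1/k}g_n^*(K_n)\le\frac{\zeta\,I^{m/k}}{m|K|}\le\zeta .\qquad∎$$
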